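# Anisotropic Representations Can Destabilize Replanning in JEPA World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent world models are often deployed by planning to a goal, executing the start of the plan, and planning again. Kang et al. (2026) showed that a learned anisotropic Gaussian target can align the latent cost with the task and remove the regret of a single plan. We ask what this target does to the closed loop, in their $D$-dimensional linear Gaussian model with small process noise. The isotropic target makes replanning stable in every controllable system, and no other geometry has this property. In every system with one actuator, a randomly oriented target is unstable with probability $1-e^{-\Omega(D)}$, provided its effective dimension $d_{\rm eff}$ and the horizon are at most a fixed fraction of $D$. This happens even when the latent cost equals the task cost. In a uniformly random system with one actuator, the number of unstable modes is $(D-d_{\rm eff})/2+o(D)$. We determine the count for any fixed number of actuators, and show that $O(\log D)$ actuators restore stability when the anisotropy bound is below $3+2\sqrt2$.

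## 1 Introduction

LeWorldModel (Maes et al., 2026) trains an encoder and a predictor together with the isotropic regularizer SIGReg (Balestriero and LeCun, 2025). It then chooses actions that bring the predicted terminal representation close to the goal. Kang et al. (2026) proved that, in a linear Gaussian model, this objective weights terminal errors by the inverse state covariance, which can disagree with the task cost. Their method, AnisoWM, learns a target covariance $\Lambda$ with trace $D$ and condition number at most $\kappa$. On an explicit family of systems, it recovers the task metric and has zero limiting regret.

That analysis scores one open-loop plan. Under replanning, the metric also defines a feedback law, which may or may not bring the state to the goal. This leads to our question: does the geometry selected by a learned target keep replanning stable?

We first show that the inverse-covariance weighting has a useful role (Section 3). Stationarity of the training data makes the dynamics nonexpansive in this metric. The isotropic planner composes the dynamics with an orthogonal projection, so it cannot create an unstable mode. An anisotropic target makes the projection oblique.

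We then show that the resulting instability is typical when there are few actuators (Section 4). Its size is governed by the effective dimension
$$d_{\rm eff}=\frac{(\operatorname{tr}\Lambda)^2}{\operatorname{tr}\Lambda^2},$$
which Kang et al. use to measure how concentrated the target is.

Our contributions are the following.

- We show that the isotropic geometry is the only one that is stable in every system (Proposition 1).
- We prove that, in every single-actuator system, only an exponentially small fraction of target orientations is stable (Theorem 1). Exact task alignment can therefore turn an $O(\eta)$ closed-loop error, at noise level $\eta$, into an exponentially growing one (Corollary 1).
- We compute the limiting fraction of unstable modes in random systems (Theorem 2). We also give a stability guarantee for $\kappa<3+2\sqrt2$, and show that above this value the unstable fraction need not decay with the number of actuators (Theorem 3 and the discussion after it).

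## 2 Related Work

**Geometry for planning.** The closest work is Kang et al. (2026), whose training limits we use. Klindt et al. (2026) show that orthogonal recovery of the state preserves optimal plans for rotation-invariant costs. You et al. (2026) bound planning suboptimality by the gap between predicted and true plan costs. Alrasheed et al. (2026) observe that distance-based planning can fail even with an exact simulator. Toso et al. (2026) show that an encoder can discard unstable modes of the plant. In our setting the plant is stable, the encoder is invertible, and the instability comes from the metric alone. We know of no earlier result on closed-loop stability under a learned target.

**Receding-horizon control.** It is classical that finite-horizon optimization need not stabilize a system (Bitmead et al., 1990). It is also classical that Gramian-based feedback and Lyapunov terminal weights can do so (Kleinman, 1974; Mayne et al., 2000). Proposition 1(i) applies this principle to the metric that SIGReg selects. Our reduction is a state-space form of the Schur algorithm for lossless systems (Hanzon et al., 2006). The new control result is the bound in Theorem 1, which is uniform over systems.

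**Perturbed orthogonal matrices.** The modulus law behind Theorem 2 has the form found by Fyodorov and Sommers (2003) for unitary contractions. Wei and Fyodorov (2008) give the mean eigenvalue density for prescribed singular values in the unitary case, and Khoruzhenko et al. (2010) treat real truncations. We need real matrices that both expand and contract, and convergence in probability. For this we use the method of counting invariant subspaces due to Dedieu and Shub (2003) and Armentano et al. (2022).

## 3 Analysis: Isotropic Regularization and Closed-Loop Stability

We call a matrix *stable* if its spectral radius $\operatorname{spr}$ is less than one, and *unstable* if it is greater than one. Proofs are in Appendices A–C.

### 3.1 The metric selected by training

We write the model of Kang et al. in coordinates where training states and actions have identity covariance:
$$x'=F_\eta x+Ga+\xi,\qquad x\sim\mathcal N(0,I_D),\quad a\sim\mathcal N(0,I_m),\quad \xi\sim\mathcal N(0,\eta R).$$
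The three variables are independent, $R\succ0$, and $m$ is the number of actuators. We assume stationary data, $F_\eta F_\eta^\top+GG^\top+\eta R=I$, and $F_\eta\to F$ as $\eta\downarrow0$.

Accordingly, a *world* is a controllable pair $(F,G)$ with
$$FF^\top+GG^\top=I_D,\qquad \|G\|<1. \tag{1}$$
Every world is compatible with every $R$: take $F_\eta=(I-GG^\top-\eta R)^{1/2}(I-GG^\top)^{-1/2}F$. Let
$$\mathcal S_{D,\kappa}=\{L\succ0:\operatorname{tr}L=D,\ \operatorname{cond}(L)\le\kappa\}.$$

**Training limits** (Kang et al., 2026, Propositions 1 and 2). *Minimize the prediction loss plus a fixed positive multiple of the expected SIGReg statistic, over square linear encoders and linear predictors, under their finite-statistic conditions. For small $\eta$, every global minimizer predicts the exact encoded conditional mean. Its squared latent distance is $\Delta x^\top K_\eta\Delta x$, where $K_\eta\to qL$ uniformly over minimizers and $q>0$ is a constant. The isotropic target gives $L=I$. The learned target gives the minimizer $L$ of $\operatorname{tr}(LR)$ over $\mathcal S_{D,\kappa}$, when this minimizer is unique.*

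The matrix $L$ has the spectrum of the limiting target, so $d_{\rm eff}=D^2/\operatorname{tr}L^2$.

### 3.2 The closed loop induced by a metric

Take the goal to be the origin, and let $\mathcal C_H=[F^{H-1}G,\dots,FG,G]$. At state $x$, the planner minimizes
$$(F^Hx+\mathcal C_HU)^\top L\,(F^Hx+\mathcal C_HU)$$
over action sequences $U=(a_0,\dots,a_{H-1})$. It executes $a_0$ and then replans.

We assume throughout that $\operatorname{rank}\mathcal C_H=Hm<D$. For $m=1$ and $H<D$, this follows from controllability. If instead $\mathcal C_H$ had rank $D$, every optimal plan would end at the goal and the metric would play no role. The closed-loop matrix is
$$M(L)=F-G\,[I_m\ 0]\,(\mathcal C_H^\top L\,\mathcal C_H)^{-1}\mathcal C_H^\top LF^H. \tag{2}$$

A trained model has the same closed-loop matrix with $(F_\eta,K_\eta)$ in place of $(F,L)$. By continuity, stability or instability of $M(L)$ passes to every global training optimum for all sufficiently small $\eta$.

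Let $\mathcal R_j=\operatorname{range}\mathcal C_j$, with $\mathcal R_0=\{0\}$, and let $n=D-Hm$. Choose orthonormal bases $V$ of $\mathcal R_H^\perp$, $Q_1$ of $\mathcal R_H\cap\mathcal R_{H-1}^\perp$, and $Q_2$ of $\mathcal R_{H-1}$. With $Q=[Q_1\ Q_2]$, define
$$A=V^\top FV,\qquad B=V^\top FQ_1,\qquad \widetilde T=-(Q^\top LQ)^{-1}Q^\top LV,$$
and let $T$ consist of the first $m$ rows of $\widetilde T$.

**Lemma 1 (Closed-loop reduction).** *The spectrum of $M(L)$ consists of $Hm$ zeros and the spectrum of $A+BT$. The matrix $A$ is stable, and $AA^\top+BB^\top=I_n$. For $L\in\mathcal S_{D,\kappa}$,*
$$\|T\|\le\frac{\kappa-1}{2\sqrt\kappa}. \tag{3}$$

Thus the metric enters only through the feedback gain $T$, which vanishes for the isotropic target.

**Proposition 1 (Only isotropy is always stable).**

*(i) $M(I)$ is stable for every world and every horizon.*

*(ii) If $L\succ0$ is not a multiple of $I$, there is a world with $m=1$ for which $M(L)$ is unstable at $H=1$.*

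Part (i) also covers planners that execute $h$ actions at a time, for $h$ dividing $H$, because $(F^h,\mathcal C_h)$ is again a world.

## 4 Learned Targets under Replanning

The world in Proposition 1(ii) is chosen to fit $L$. We now consider geometries in generic position. If the noise shape $R$ is conjugated by a Haar orthogonal matrix $O$, the selected geometry is conjugated in the same way. It then has the form $L=O^\top\Lambda O$ with $\Lambda$ fixed.

### 4.1 Instability in every single-actuator world

**Theorem 1 (Stable orientations are exponentially rare).** *Fix $\kappa>1$ and $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $\kappa$ and $\varepsilon$, with the following property. Take any world with $m=1$, any horizon $H\le(1-\varepsilon)D$, and any $\Lambda\in\mathcal S_{D,\kappa}$ with $d_{\rm eff}\le(1-\varepsilon)D$. Then, for Haar $O$,*
$$\mathbb P\big(\operatorname{spr}M(O^\top\Lambda O)\le1\big)\le Ce^{-cD}.$$

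The theorem makes no assumption on the poles of the world or on how well it is controlled. The proof writes the closed loop as a rank-one perturbation of an orthogonal matrix. It then changes the sign of the gain on individual invariant subspaces, and shows that at most one of the exponentially many sign patterns can be stable.

### 4.2 Task alignment and closed-loop error

Kang et al. (2026, Section 4.3) identify a family in which target learning recovers the task metric exactly. In physical coordinates, its process noise is $\eta I$ and its state covariance is
$$\Sigma\propto I+(\kappa-1)P,\qquad \operatorname{tr}\Sigma=D,$$
where $P$ is an orthogonal projection. Then $R=\Sigma^{-1}$, the unique selected geometry is $L=\Sigma$, and the physical latent metric converges to $qI$. With $\varphi=\operatorname{rank}(P)/D$,
$$1-\frac{d_{\rm eff}}D=\frac{(\kappa-1)^2\varphi(1-\varphi)}{1+(\kappa^2-1)\varphi}. \tag{4}$$
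Their example is fully actuated. We keep its covariance and noise and use one actuator.

**Corollary 1 (An aligned metric can diverge).** *Fix $\kappa>1$ and $\varepsilon\in(0,1/2)$, and let $\varepsilon\le\varphi\le1-\varepsilon$ and $H\le(1-\varepsilon)D$. Take any world $(F,G)$ with $m=1$, and use $(OFO^\top,OG)$, with Haar $O$, as the whitened dynamics. With probability at least $1-Ce^{-cD}$, the following hold at all global training optima for all sufficiently small $\eta$.*

- *With the learned target, whose limiting latent cost is proportional to the Euclidean task cost, $\mathbb E\|x_t\|^2$ grows exponentially from every initial state.*
- *With the isotropic target, whose limiting latent cost is misaligned, $\limsup_{t\to\infty}\mathbb E\|x_t\|^2=O(\eta)$.*

On these systems, the objective that scores single plans correctly is the one that fails under replanning.

### 4.3 The number of unstable modes

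In a *random world*, $[F\ G]$ is uniformly distributed over the $D\times(D+m)$ matrices with orthonormal rows. Controllability, $\|G\|<1$ and the rank condition hold almost surely. In this subsection and the next, $L$ is deterministic.

**Theorem 2 (Fraction of unstable modes).** *Fix $m$ and $\kappa$, and let $D\to\infty$ with $H=o(D)$. Suppose that $L\in\mathcal S_{D,\kappa}$ and $1-d_{\rm eff}/D\to p>0$. In a random world, the number $n_+$ of eigenvalues of $M(L)$ outside the closed unit disk satisfies*
$$\frac{n_+}{D}\longrightarrow \mathbb E\Big(1-\frac{\beta_m}{p}\Big)_+\quad\text{in probability},\qquad \beta_m\sim\operatorname{Beta}(m,m). \tag{5}$$
*For $m=1$, this says that*
$$n_+=\frac{D-d_{\rm eff}}2+o_{\mathbb P}(D).$$

The limit is positive for every $m$ and does not depend on the horizon. For example, $\kappa=2$ and $\varphi=1/2$ give $p=0.1$. The unstable fraction is then $p/2=5\%$ with one actuator and $p^2-p^3/2=0.95\%$ with two.

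### 4.4 Stability with many actuators

**Theorem 3 (Moderate anisotropy is safe with many actuators).** *Let $1<\kappa<3+2\sqrt2$. For every $L\in\mathcal S_{D,\kappa}$ and all $m,H$ with $Hm<D$, a random world satisfies*
$$\mathbb P\big(\operatorname{spr}M(L)\ge1\big)\le3D\,\vartheta^m,\qquad \vartheta=\frac{4\sqrt\kappa\,(\kappa-1)}{(\kappa+1)^2}<1 .$$

At $D=192$ and $\kappa=2$, the values used by Kang et al., the bound is below $1\%$ for $m\ge24$.

The constant $3+2\sqrt2$ marks a change of behavior. Taking $\varphi\to1/(\kappa+1)$ in (4) gives $p=\big(\frac{\kappa-1}{\kappa+1}\big)^2$, which exceeds $1/2$ exactly when $\kappa>3+2\sqrt2$. By Jensen's inequality, the limit in (5) is then at least $1-1/(2p)>0$, however large the fixed number $m$ is.

### 4.5 Scope of the analysis

The results concern linear encoders and exact planning with a terminal cost only. As in Kang et al., the world is fixed before $\eta\downarrow0$, so the admissible noise level depends on the world.

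If actions are restricted to a bounded neighborhood of zero, the noiseless closed loop agrees with (2) near the goal. Instability then means that the goal is Lyapunov unstable, although the state stays bounded. In Theorem 2, typical unstable modes grow at a rate of order $1/D$ per step.

For $m\ge2$, we prove typical instability only in random worlds. We ran no experiments, and our results do not contradict the gains that Kang et al. report on short episodes with neural encoders.

## 5 Conclusion

The inverse-covariance metric selected by isotropic regularization can misrank single plans, but it is the only metric that makes replanning stable in every linear world. A learned anisotropic target gives up this guarantee. In a random world with one actuator, every two effective dimensions that the target loses produce, asymptotically, one unstable mode. Moderate anisotropy becomes safe once there are logarithmically many actuators. The anisotropy bound should therefore be chosen with the closed loop in mind, as well as the ranking of plans.

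## References

- A. Alrasheed, B. Azam, N. Akhtar (2026). The planning limits of latent world models. arXiv:2609.39235.
- D. Armentano, G. Chinta, S. Sahi, M. Shub (2022). Random and mean Lyapunov exponents for $\mathrm{GL}_n(\mathbb R)$. arXiv:2206.01091.
- R. Balestriero, Y. LeCun (2025). LeJEPA. arXiv:2511.08544.
- R. Bitmead, M. Gevers, V. Wertz (1990). *Adaptive Optimal Control: The Thinking Man's GPC*. Prentice Hall.
- A. Carbery, J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- J.-P. Dedieu, M. Shub (2003). On random and mean exponents for unitarily invariant probability measures on $\mathrm{GL}_n(\mathbb C)$. *Astérisque* 287.
- Y. Fyodorov, H.-J. Sommers (2003). Random matrices close to Hermitian or unitary. *J. Phys. A* 36.
- B. Hanzon, M. Olivi, R. Peeters (2006). Balanced realizations of discrete-time stable all-pass systems and the tangential Schur algorithm. *Linear Algebra Appl.* 418.
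- M. Kang, Y. Oh, S. Kim, J. Lee (2026). Anisotropic representations improve planning in JEPA world models. arXiv:2609.37441.
- B. Khoruzhenko, H.-J. Sommers, K. Życzkowski (2010). Truncations of random orthogonal matrices. *Phys. Rev. E* 82.
- D. Kleinman (1974). Stabilizing a discrete, constant, linear system with application to iterative methods for solving the Riccati equation. *IEEE Trans. Automat. Control* 19.
- D. Klindt, Y. LeCun, R. Balestriero (2026). When does LeJEPA learn a world model? arXiv:2605.26379.
- L. Maes et al. (2026). LeWorldModel: Stable end-to-end joint-embedding predictive architecture from pixels.
- D. Mayne, J. Rawlings, C. Rao, P. Scokaert (2000). Constrained model predictive control: Stability and optimality. *Automatica* 36.
- E. Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
- R. Pemantle, Y. Peres (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.* 23.
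- L. Toso, Y. LeCun, J. Anderson, O. Bounou (2026). Preserving unstable modes through inverse dynamics in JEPA world models. arXiv:2610.07540.
- Y. Wei, Y. Fyodorov (2008). On the mean density of complex eigenvalues for an ensemble of random matrices with prescribed singular values. *J. Phys. A* 41.
- H. You et al. (2026). A control theory of predictability in latent world models. arXiv:2607.10362.

## Appendix A. Technical Preliminaries and the Closed-Loop Reduction

We use Haar concentration in the following form (Meckes, 2019, Chapter 5). A 1-Lipschitz function of a Haar matrix in $SO(N)$, or of a uniform frame of fewer than $N$ vectors in $\mathbb R^N$, deviates from its mean by $s$ with probability at most $2e^{-cNs^2}$.

### A.1 Proof of Lemma 1

*Reduction.* Iterating (1) gives $F^HF^{H\top}+\mathcal C_H\mathcal C_H^\top=I$. Hence $\Xi=V^\top F^H$ has orthonormal rows.

The planned terminal state $w$ satisfies $V^\top w=\Xi x$ and the optimality condition $Q^\top Lw=0$. Therefore $w=(V+Q\widetilde T)\Xi x$.

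The next state $x^+$ satisfies $F^{H-1}x^+\in w+\mathcal R_{H-1}$. Since $F\mathcal R_{H-1}\subset\mathcal R_H$, we have $V^\top FQ_2=0$, and so
$$\Xi x^+=V^\top Fw=(A+BT)\,\Xi x .$$

If $\Xi x=0$, the optimal plan ends exactly at the origin. Shifting that plan and appending a zero action gives the unique optimal plan at the next step. Thus $M(L)^H=0$ on $\ker\Xi$, which proves the statement about the spectrum.

*The reduced pair.* Because $V^\top FQ_2=0$ and $V^\top G=0$,
$$AA^\top+BB^\top=V^\top FF^\top V=I_n.$$
If $u^*F=\lambda u^*$ with $u\ne0$, then $(1-|\lambda|^2)\|u\|^2=\|G^\top u\|^2$, which is positive by controllability. So $F$ is stable.

Also $\|A\|\le\|F\|\le1$. If $Au=\lambda u$ with $|\lambda|=1$ and $u\neq0$, then $\|V^\top FVu\|=\|u\|\ge\|FVu\|$. This forces $FVu=\lambda Vu$, contradicting the stability of $F$. Hence $A$ is stable.

*The gain.* With $Y=(Q^\top LQ)^{-1}$ and $VV^\top=I-QQ^\top$,
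$$\widetilde T\widetilde T^\top=Y\,Q^\top L^2Q\,Y-I. \tag{6}$$
Let $\ell_\pm$ be the extreme eigenvalues of $L$. Then $L^2\preceq(\ell_++\ell_-)L-\ell_+\ell_-I$, so
$$\widetilde T\widetilde T^\top\preceq(\ell_++\ell_-)Y-\ell_+\ell_-Y^2-I\preceq\frac{(\ell_+-\ell_-)^2}{4\ell_+\ell_-}I .$$
This gives (3). ∎

### A.2 Proof of Proposition 1

For $L=I$ we have $T=0$, so (i) follows from Lemma 1.

For (ii), choose a unit vector $g$ that is not an eigenvector of $L$. The projection $\Pi=I-gg^\top L/(g^\top Lg)$ is not orthogonal, so $\|\Pi\|>1$. Let $G=g/2$ and $F=(I-GG^\top)^{1/2}O$ with $O$ orthogonal. Since $\Pi g=0$, we have $M(L)=\Pi F=\Pi O$.

By polar decomposition, some $O$ gives $\Pi O=(\Pi\Pi^\top)^{1/2}$, which is unstable. The pair $(F,G)$ is controllable exactly when $g$ is cyclic for $O$. Such $O$ are dense, so a small perturbation gives a world with an unstable closed loop. ∎

### A.3 Invariance of the gain

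Let $L=O^\top\Lambda O$ with Haar $O$. In the basis $[Q\ V]$, conjugating $L$ by $\operatorname{diag}(O_1,O_2)$ replaces $\widetilde T$ by $O_1^\top\widetilde TO_2$. Hence the law of $\widetilde T$ does not depend on the world, and it is invariant under orthogonal multiplication on either side.

## Appendix B. Instability with One Actuator

### B.1 Sign changes of a stabilizing gain

Let $O\in O(n)$ have a cyclic unit vector $e$, and put $v=O^\top e$. The eigenvalues $\zeta_1,\dots,\zeta_n$ of $O$ are then distinct. So $\mathbb R^n$ is an orthogonal sum of $k\ge n/2$ minimal invariant subspaces. Let $\mathcal G$ be the group of the $2^k$ matrices that act as $\pm I$ on each of them.

**Lemma 2 (Sign rigidity).** *Let $S\in\mathcal G\setminus\{I\}$ and $\lambda>0$. Suppose that $O-ey^\top$ and $O-\lambda e(Sy)^\top$ are both stable. Then $\alpha=\langle y,v\rangle$ and $\beta=\langle Sy,v\rangle$ satisfy*
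$$(\beta-\alpha)(\lambda\beta-\alpha)<0 .$$

The proof resembles the use of a semidefinite certificate to show that a maximum cut is unique. It relies on the Schur–Cohn theorem: if a polynomial $u$ of degree $n$ has all its zeros in the open unit disk, and $u^*(z)=z^n\overline{u(1/\bar z)}$, then
$$\frac{u(z)\overline{u(w)}-u^*(z)\overline{u^*(w)}}{z\bar w-1}$$
is a polynomial of degree less than $n$ in each of $z$ and $\bar w$, with positive-definite coefficient matrix.

*Proof.* Let $u$ and $\chi$ be the characteristic polynomials of $O-ey^\top$ and $O$. Let $E_j$ be the spectral projections of $O$, and put $r_j=y^\top E_jv$. Then $\sum_jr_j=\alpha$, and
$$f(z):=\frac{u(z)}{\chi(z)}=1+\sum_j\frac{r_j\zeta_j}{z-\zeta_j},\qquad f^\sharp(z):=\overline{f(1/\bar z)}=1-\sum_j\frac{\bar r_jz}{z-\zeta_j}.$$

The polynomials $\chi(z)/(z-\zeta_j)$ form a basis of the polynomials of degree less than $n$, and $\chi^*$ is a unimodular multiple of $\chi$. The Schur–Cohn theorem therefore gives a Hermitian matrix $J\succ0$ with
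$$\frac{f(z)\overline{f(w)}-f^\sharp(z)\overline{f^\sharp(w)}}{z\bar w-1}=\sum_{j,l}\frac{J_{jl}}{(z-\zeta_j)(\bar w-\bar\zeta_l)} .$$
Taking the residue at $z=\zeta_j$ yields
$$\frac{r_j\overline{f(w)}+\bar r_j\overline{f^\sharp(w)}}{\bar w-\bar\zeta_j}=\sum_l\frac{J_{jl}}{\bar w-\bar\zeta_l}.$$
The residues at $\bar w=\bar\zeta_l$ and the behavior as $w\to\infty$ give
$$J_{jl}=\frac{(r_j\bar r_l-\bar r_jr_l)\,\bar\zeta_l}{\bar\zeta_l-\bar\zeta_j}\quad(j\ne l),\qquad \sum_lJ_{jl}=r_j+(1-\alpha)\bar r_j. \tag{7}$$

Let $s_j=\pm1$ be the action of $S$ on the range of $E_j$, so that $\sum_js_jr_j=\beta$. By (7),
$$\mathbf 1^\top J\mathbf 1=(2-\alpha)\alpha,\qquad s^\top J\mathbf 1=(2-\alpha)\beta .$$
In particular $0<\alpha<2$. The same argument for the second matrix gives $\lambda\beta>0$, so $S\ne-I$. Thus $s$ and $\mathbf 1$ are linearly independent, and the strict Cauchy–Schwarz inequality gives
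$$\Omega:=s^\top Js-\mathbf 1^\top J\mathbf 1>\Big(\frac2\alpha-1\Big)(\beta^2-\alpha^2). \tag{8}$$

Note that $\Omega=\sum_{j\ne l}(s_js_l-1)J_{jl}$ involves only off-diagonal entries. Passing to the second matrix replaces $r_j$ by $\lambda s_jr_j$. By (7), this multiplies each off-diagonal entry $J_{jl}$ by $\lambda^2s_js_l$. It therefore replaces $(\Omega,\alpha,\beta)$ by $(-\lambda^2\Omega,\lambda\beta,\lambda\alpha)$, and (8) becomes
$$-\Omega>\Big(\frac2{\lambda\beta}-1\Big)(\alpha^2-\beta^2).$$
Adding the two inequalities gives
$$(\beta^2-\alpha^2)\Big(\frac1\alpha-\frac1{\lambda\beta}\Big)<0.$$
Since $\alpha,\beta>0$, the claim follows. ∎

### B.2 Random gains of fixed size

**Lemma 3.** *Let $A$ be stable with $AA^\top+bb^\top=I_n$, where $b\in\mathbb R^n$. Let $\rho_0\in(0,1]$ and $\rho\ge\rho_0$, and let $\omega$ be uniform on the unit sphere. Then*
$$\mathbb P\big(\operatorname{spr}(A-\rho\,b\,\omega^\top)\le1\big)\le Ce^{-cn},$$
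*where $c,C>0$ depend only on $\rho_0$.*

*Proof.* We may assume $n\ge3$.

*1. Coordinates.* The pair $(A,b)$ is controllable because $\sum_jA^jbb^\top A^{j\top}=I$. Put $e=b/\|b\|$. Polar decomposition gives
$$A=(I-bb^\top)^{1/2}O=O-\mu\,b\,v^\top,\qquad v=O^\top e,\qquad \mu=\frac{1-\sqrt{1-\|b\|^2}}{\|b\|}\in(0,1].$$
Feedback preserves controllability, so $e$ is cyclic for $O$. Moreover,
$$A-\rho\,b\,\omega^\top=O-ey^\top,\qquad y=\|b\|(\mu v+\rho\omega).$$

Let $x=\langle\omega,v\rangle$. The cotangent of the angle between $y$ and $v$ is
$$\phi(x)=\frac{\mu/\rho+x}{\sqrt{1-x^2}},\qquad\text{and}\qquad \phi'(x)=\frac{1+\mu x/\rho}{(1-x^2)^{3/2}} .$$
For $|x|\le\rho_0/2$, we have $\phi'\ge1/2$ and $|\phi|\le\Theta:=2/\rho_0$.

*2. The cone of stable gains.* Let $\mathcal K$ consist of the positive multiples of those $y$ for which $|x|\le\rho_0/2$ and $O-ey^\top$ is stable. We claim that the cones $S\mathcal K$, $S\in\mathcal G$, are disjoint.

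Otherwise, two such vectors satisfy $y'=\lambda Sy$ with $S\ne I$ and $\lambda>0$. In the notation of Lemma 2, $\lambda\beta-\alpha=\langle y'-y,v\rangle$ has the sign of $x'-x$. Since $\|Sy\|=\|y\|$ and $\phi$ is increasing, $\beta-\alpha$ also has the sign of $x'-x$. This contradicts Lemma 2.

*3. Gaussian measure of the cone.* Let $g$ be a standard Gaussian vector. On the $j$th invariant subspace, let $v_j$ be the component of $v$ and let $\gamma_j$ be the standard Gaussian density. For real $s$, the density of $g+sv$ is at most
$$\prod_j\max_\pm\gamma_j(u_j\pm sv_j).$$
This function is $\mathcal G$-invariant and has integral $\prod_j2\Phi(|s|\,\|v_j\|)$, where $\Phi$ is the normal distribution function. Step 2 therefore gives
$$\mathbb P(g+sv\in\mathcal K)\le\prod_{j=1}^k\Phi(|s|\,\|v_j\|).$$
At least $k/2\ge n/4$ indices have $\|v_j\|^2\le2/k\le4/n$. So the right side is at most $\Phi(4\Theta)^{n/4}$ whenever $|s|\le2\Theta\sqrt n$.

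*4. Return to the sphere.* Let $\omega'$ be uniform on the unit sphere of $v^\perp$, and put $\sigma(u)=\mathbb P(uv+\omega'\in\mathcal K)$. This function vanishes for $|u|>\Theta$. Writing $g=g_1v+r\omega'$, we have
$$\mathbb P(g+sv\in\mathcal K)=\mathbb E\,\sigma\big((s+g_1)/r\big).$$

With probability bounded below by an absolute constant, $\sqrt n/2\le r\le\sqrt{2n}$ and $|g_1|\le\Theta\sqrt n/2$. On this event, $(s+g_1)/r$ covers $[-\Theta,\Theta]$ as $s$ ranges over $|s|\le2\Theta\sqrt n$. Integrating the bound of Step 3 over this range gives
$$\int\sigma(u)\,du\le C\Theta\,\Phi(4\Theta)^{n/4}.$$

The density of $x$ is at most $\sqrt n$. Hence the probability of stability is at most
$$\mathbb P(|x|>\rho_0/2)+\sqrt n\int_{-\rho_0/2}^{\rho_0/2}\sigma(\phi(x))\,dx\le2e^{-n\rho_0^2/8}+2\sqrt n\int\sigma(u)\,du\le Ce^{-cn}.$$

*5. Eigenvalues on the circle.* A point $\zeta$ with $|\zeta|=1$ is an eigenvalue exactly when $\rho\,\omega^\top(\zeta-A)^{-1}b=-1$. For $\zeta=\pm1$, this confines $\omega$ to a hyperplane.

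For nonreal $\zeta$, the vector $(\zeta-A)^{-1}b$ is not real. The solution set is then empty or affine of codimension two, and it meets the sphere in dimension at most $n-3$. The union over $\zeta$ is semialgebraic of dimension at most $n-2$, so it has measure zero. ∎

### B.3 Proofs of Theorem 1 and Corollary 1

Let $\rho=\|T\|$. By Appendix A.3, the direction of $T$ is uniform given $\rho$, and the $H$ rows of $\widetilde T$ have the same law.

An off-diagonal entry of $L$ has second moment $(\operatorname{tr}\Lambda^2-D)/((D-1)(D+2))$. Also $\|L\|\le\kappa$, $\operatorname{tr}\Lambda^2\ge(1+\varepsilon)D$ and $n\ge\varepsilon D$. Therefore
$$\mathbb E\rho^2\ge\frac{\mathbb E\|Q^\top LV\|_F^2}{H\kappa^2}=\frac{n\,(\operatorname{tr}\Lambda^2-D)}{\kappa^2(D-1)(D+2)}\ge\frac{\varepsilon^2}{2\kappa^2}.$$

We may take $O\in SO(D)$, because $\Lambda$ commutes with a reflection. Since $\kappa^{-1}I\preceq L\preceq\kappa I$, the map $O\mapsto\rho^2$ is Lipschitz with a constant depending only on $\kappa$. By Haar concentration, $\rho\ge\varepsilon/(2\kappa)$ with probability at least $1-2e^{-cD}$. Lemmas 1 and 3 now prove Theorem 1. ∎

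For Corollary 1, rotating the world is equivalent to rotating $L=\Sigma$. By (4), Theorem 1 applies after reducing $\varepsilon$. Let $M_\eta$ be the closed-loop matrix of a trained model. In whitened coordinates, the state covariance at time $t$ is
$$\eta\sum_{j<t}M_\eta^jR\,M_\eta^{j\top}.$$
Its trace is at least $\eta\,\lambda_{\min}(R)\operatorname{spr}(M_\eta)^{2t-2}$, which gives the first claim. For the isotropic target, $M_\eta$ converges to the stable matrix $M(I)$. The mean then decays and the sum is $O(\eta)$, uniformly in $t$. ∎

## Appendix C. Unstable Modes in Random Worlds

### C.1 Reduction to a perturbed orthogonal matrix

The law of a random world is invariant under orthogonal changes of state coordinates. We may therefore rotate $L$ by an independent Haar matrix. By Appendix A.3, $T$ is then independent of $(A,B)$.

We claim that, for a suitable choice of bases, $[A\ B]$ is uniform among $n\times(n+m)$ matrices with orthonormal rows. For $H=1$, the bases depend only on $G$. Given $G$, the law of $F$ is invariant under right orthogonal multiplication, so $[A\ B]=V^\top F[V\ Q_1]$ is uniform.

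In general, $\mathcal R_{H+1}\cap\mathcal R_H^\perp=V\operatorname{range}B$. The pair at horizon $H+1$ is thus the horizon-one reduction of the pair at horizon $H$, and the claim follows by induction.

Put $N=n+m$, and complete $[A\ B]$ to a Haar matrix $O\in O(N)$. Apart from zeros, the spectrum of $A+BT$ is that of $O\Delta$, where
$$\Delta=\begin{pmatrix}I_n&0\\T&0\end{pmatrix},\qquad \Delta^\top\Delta=\operatorname{diag}(I_n+T^\top T,\ 0_m).$$

### C.2 Counting invariant lines and planes

Fix $T$. Let $P$ be a subspace of dimension $j\in\{1,2\}$ on which $\Delta$ is injective. Let $\Delta_1:P\to\Delta P$ and $\Delta_2:P^\perp\to(\Delta P)^\perp$ be the diagonal blocks of $\Delta$, written in orthonormal bases. Then $\Delta_1^\top\Delta_1$ is the compression of $\Delta^\top\Delta$ to $P$, and $\Delta_2^\top\Delta_2$ is its Schur complement.

The Kac–Rice formula for fixed points of $P\mapsto O\Delta P$ states that, for every nonnegative function $g$ of the spectrum,
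$$\mathbb E\sum_{P:\,O\Delta P=P}g(O\Delta|_P)=\mathbb E\Big[g(O_1\Delta_1)\,\big|\det\big(I-O_2\Delta_2\otimes(O_1\Delta_1)^{-\top}\big)\big|\Big]. \tag{9}$$
On the right, $P$ is uniform, and $O_1\in O(j)$ and $O_2\in O(N-j)$ are independent Haar matrices. This is the coarea computation of Armentano et al. (2022, Sections 3–4). It is local in $P$, so it applies on the open set where $\Delta$ is injective.

By Sard's theorem, the fixed points are almost surely nondegenerate. Distinct planes with nonreal eigenvalues thus carry distinct conjugate pairs.

For a line with eigenvalue $\lambda$, the Jacobian in (9) is $|\det(I-O_2\Delta_2/\lambda)|$. For a plane with nonreal eigenvalues $\lambda,\bar\lambda$, it is the square of this quantity, and $|\lambda|^2=|\det\Delta_1|$.

The exterior powers of the standard representation of $O(N-j)$ are irreducible and pairwise inequivalent. Schur orthogonality therefore gives
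$$\mathbb E_{O_2}|\det(I-O_2\Delta_2/\lambda)|^2=\sum_{k=0}^{N-j}|\lambda|^{-2k}\,\epsilon_k, \tag{10}$$
where $\epsilon_k$ is the average product of a $k$-element subset of the eigenvalues of $\Delta_2^\top\Delta_2$.

### C.3 Proof of Theorem 3

By (3), $\|T\|\le t:=(\kappa-1)/(2\sqrt\kappa)<1$. Hence $\operatorname{tr}\Delta^\top\Delta\le N$.

An eigenvalue with $|\lambda|\ge1$ gives an invariant line or plane with $|\det\Delta_1|\ge1$. For such a subspace, $\operatorname{tr}\Delta_1^\top\Delta_1\ge j$, and so $\operatorname{tr}\Delta_2^\top\Delta_2\le N-j$. Maclaurin's inequality gives $\epsilon_k\le1$. Thus (10) is at most $N$.

For a uniform unit vector $u$ and independent chi-squared variables, the Chernoff bound gives
$$\mathbb P(\|\Delta u\|\ge1)\le\mathbb P(t^2\chi_m^2\ge\tilde\chi_m^2)\le\Big(\frac{2t}{1+t^2}\Big)^m=\vartheta^m .$$
By Hadamard's inequality, a uniform plane has $|\det\Delta_1|\ge1$ with probability at most $2\vartheta^m$. By (9), the expected number of these invariant lines and planes is at most $(\sqrt N+2N)\vartheta^m\le3D\vartheta^m$. ∎

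### C.4 Proof of Theorem 2

*1. The gain.* Since $Hm=o(D)$, concentration on the sphere and a net argument give
$$Q^\top LQ-I\to0,\qquad Q^\top L^2Q-\frac{D}{d_{\rm eff}}I\to0$$
in operator norm, in probability. By (6), $TT^\top\to t^2I_m$, where now $t^2=p/(1-p)$.

Write $T=T_0Z$, where $T_0=(TT^\top)^{1/2}$ and $Z$ is an independent uniform $m\times n$ matrix with orthonormal rows. It suffices to treat deterministic sequences $T_0\to tI_m$. Note that $N/D\to1$. Define
$$\nu_N=\frac1N\sum_\lambda\delta_{N\log|\lambda|^2},$$
where the sum runs over the nonzero eigenvalues of $O\Delta$.

*2. The mean measure.* The matrix $\Delta^\top\Delta-I$ has rank $2m$. Its nonzero eigenvalues converge to numbers $a_1,\dots,a_{2m}$, of which $m$ equal $t^2$ and $m$ equal $-1$. For a uniform plane $P$, three limits hold.

- The coordinates of an orthonormal basis of $P$ along the $2m$ eigenvectors, multiplied by $\sqrt N$, converge to independent standard Gaussians. Hence $w_P:=N\log|\det\Delta_1|$ converges in law to $W_0=\sum_ia_i\xi_i$, where the $\xi_i$ are independent standard exponentials.
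- We have $\Delta_1^\top\Delta_1\to I_2$ in probability. So the probability $\pi_P$ that $O_1\Delta_1$ has nonreal eigenvalues tends to $1/2$.
- The matrix $\Delta_2^\top\Delta_2-I$ has rank at most $2m$, and its nonzero eigenvalues tend to the $a_i$. So $\epsilon_k-\prod_i(1+a_ik/N)\to0$ in probability, uniformly in $k$.

Let $g\ge0$ be bounded and continuous. Counting only nonreal eigenvalues, (9) and (10) give
$$\mathbb E\int g\,d\nu_N\ge\mathbb E\Big[2\pi_P\,g(w_P)\,\frac1N\sum_{k=0}^{N-2}e^{-kw_P/N}\epsilon_k\Big].$$
By Fatou's lemma, the lower limit of the right side is at least
$$\int_0^1\mathbb E\Big[g(W_0)\,e^{-xW_0}\prod_i(1+xa_i)\Big]dx=\int_0^1\mathbb E\,g(W_x)\,dx,\qquad W_x=\sum_i\frac{a_i\,\xi_i}{1+xa_i}.$$
The last expression equals $\int g\,d\nu$ for an atomless probability measure $\nu$. Since $\nu_N$ has mass at most one, $\mathbb E\nu_N\to\nu$ weakly.

Let $\Gamma,\Gamma'$ be independent $\operatorname{Gamma}(m)$ variables. Then
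$$\mathbb P(W_x>0)=\mathbb P\Big(\frac{t^2\,\Gamma}{1+xt^2}>\frac{\Gamma'}{1-x}\Big)=\mathbb P\big(\beta_m<p(1-x)\big).$$
Integrating over $x$ gives $\nu((0,\infty))=\mathbb E(1-\beta_m/p)_+$. It remains to prove concentration.

*3. A Jensen integral.* Fix $y>0$ and put $h_N(y)=\int(w-y)_+\,d\nu_N(w)$. Let $E$ consist of the last $m$ coordinate vectors, and define
$$X(z)=I_m-[T\ \ {-I_m}]\,(z-O)^{-1}OE,\qquad\text{so that}\qquad \det X(z)=\frac{\det(z-O\Delta)}{\det(z-O)}.$$
Write $\langle\cdot\rangle$ for the average over the circle $|z|=e^{y/(2N)}$. Jensen's formula gives
$$h_N(y)=2\langle\log|\det X|\rangle.$$

Constants below may depend on $m$, $t$ and $y$. For $|\zeta|=1$ we have $\langle|z-\zeta|^{-1}\rangle\le C\log N$. The spectral decomposition of $O$ then gives $\langle\|X\|\rangle\le C\log N$.

*4. Truncation.* We can factor
$$\det X=\det\big(E^\top z(z-O)^{-1}E\big)\,\det\big(I_m-Z(z-A)^{-1}BT_0\big).$$
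The matrix in the first factor has Hermitian part at least $I/2$, so that factor has modulus at least $2^{-m}$.

Given $O$, the real part of the second factor is a polynomial of degree at most $m$ in an $m\times2m$ corner $Y$ of a Haar matrix. The density of $Y$ is proportional to $\det(I-YY^\top)^{(n-3m-1)/2}$, which is log-concave for large $n$. The polynomial has mean one, because it is affine in each row of $Z$ and the signs of the rows can be changed independently.

For a polynomial $f$ of degree at most $m$ under a log-concave law, Carbery and Wright (2001) prove that $\mathbb P(|f|\le s\,\mathbb E|f|)\le Cms^{1/m}$. Hence
$$\mathbb P(|\det X(z)|\le s)\le Cs^{1/m}. \tag{11}$$

Put $\tau=N^{-1/4}$ and $\psi(X)=\sum_i\log\max(\sigma_i(X),\tau)$, where the $\sigma_i$ are the singular values. The function $\psi$ is $C/\tau$-Lipschitz. Since $\sigma_{\min}(X)\ge|\det X|/\|X\|^{m-1}$,
$$0\le\psi(X)-\log|\det X|\le m\log^+\!\big(\sqrt\tau\,\|X\|^{m-1}\big)+m\log^+\!\frac{\sqrt\tau}{|\det X|}.$$
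Let $\tilde h=2\langle\psi(X)\rangle$. By (11) and Step 3,
$$\mathbb E|\tilde h-h_N(y)|\le C\tau^{1/(2m)}\log N\to0.$$

*5. Concentration.* Changing the sign of the last row of $O$ does not change $A+BT$. We may therefore condition on $\det O=1$, which at most doubles the last bound.

Write $O=O'^\top\mathcal D\,O'$, where $\mathcal D$ is the real canonical form and $O'$ is an independent Haar matrix. Then $X(z)$ is an affine function, with bounded coefficients, of
$$\sum_j\frac{\zeta_j}{z-\zeta_j}\,\mathcal Y^\top E_j\mathcal Y,\qquad \mathcal Y=O'\operatorname{diag}(Z^\top,I_m).$$
Here $\zeta_j$ and $E_j$ are the eigenvalues and spectral projections of $\mathcal D$, and $\mathcal Y$ is a uniform $N\times2m$ frame independent of $\mathcal D$.

By Cauchy–Schwarz,
$$\sum_j\|\mathcal Y^\top E_j\mathcal Y-\mathcal Y'^\top E_j\mathcal Y'\|_F\le C\|\mathcal Y-\mathcal Y'\|_F .$$
So $\tilde h$ is $C\tau^{-1}\log N$-Lipschitz in $\mathcal Y$. Haar concentration gives $\tilde h-\mathbb E[\tilde h\mid\mathcal D]\to0$ in probability.

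Since $\mathbb E\|E_j\mathcal Y\|_F^2=2m/N$, moving one eigenangle changes $\mathbb E[\tilde h\mid\mathcal D]$ by at most $C\tau^{-1}N^{-1}\log N$. The eigenangles in $(0,\pi)$ form a determinantal process with $\lfloor N/2\rfloor$ points (Meckes, 2019, Chapter 3).

For a determinantal process with mean size $\mu$, and a function $f$ that is 1-Lipschitz in total variation, Pemantle and Peres (2014, Theorem 3.5) prove that
$$\mathbb P(|f-\mathbb Ef|\ge s)\le5\exp\Big(-\frac{s^2}{16(s+2\mu)}\Big).$$
We apply this to a Lipschitz extension of $\mathbb E[\tilde h\mid\mathcal D]$ to all finite configurations. Its fluctuations are $O_{\mathbb P}(N^{-1/4}\log N)$. Together with Step 4, this proves that $h_N(y)-\mathbb Eh_N(y)\to0$ in probability.

*6. The count.* For $y>0$, the quantity $(h_N(y)-h_N(2y))/y$ equals $\int g_y\,d\nu_N$, where $g_y$ is the ramp that rises from $0$ at $y$ to $1$ at $2y$. By Steps 2 and 5, it converges in probability to $\int g_y\,d\nu$.

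It differs from $\nu_N((0,\infty))$ by at most $\nu_N([0,2y])$, whose expectation tends to $\nu([0,2y])$. Letting $y\downarrow0$ gives $\nu_N((0,\infty))\to\nu((0,\infty))$ in probability, which is (5). For $m=1$, the variable $\beta_1$ is uniform and the limit equals $p/2$. ∎
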